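\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.16in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cK{\mathcal{K}}
\def\RR{\mathbb{R}}
\def\DD{\boldsymbol{\Delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Coarsening at the Nyquist Rate:\\ Transferability of Spectral ConvNets on Arbitrary Graphs and Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
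\maketitle

\begin{abstract}
This paper asks how small a graph can be if spectral convolutional neural networks (ConvNets) are to transfer to it from a given graph, manifold or measure space. A graph with $k$ nodes cannot carry all frequencies up to the eigenvalue $\lambda_{k+1}$. We show that, up to a logarithm, there is no other obstruction. For every Laplacian $\cL$ with discrete spectrum that generates a symmetric Markov semigroup, the space has a single partition into at most $2k$ cells such that every signal $f$ is within squared distance $C\log(2k)\ip{f}{\cL f}/\lambda_{k+1}$ of its cell averages. The constant is universal. Nothing is assumed about dimension, curvature, degrees, eigenvectors, spectral gaps or the number of nodes. The logarithm is necessary for partitions in general, and it disappears for planar graphs and meshes of bounded genus with arbitrary nonnegative weights. The partitions can be chosen nested. Their cells are the nodes of graphs with nonnegative weights, to which every spectral ConvNet with smooth filters transfers. At the frequency scale $\lambda$, the error per layer is of order $\sqrt{\lambda\log(2k)/\lambda_{k+1}}$.
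\end{abstract}

\section{Introduction}

A spectral graph convolutional neural network (ConvNet) alternates filters, which are functions of a Laplacian, with a pointwise activation function and with pooling. Its parameters do not refer to a particular graph, so one network can be run on a large graph, on a small graph, or on a manifold. The network is \textbf{transferable} between two such domains if it has nearly the same effect on both.

Levie, Huang, Bucci, Bronstein and Kutyniok \cite{Levie} proved that spectral ConvNets transfer from a space to every graph that discretizes it. The word ``discretizes'' stands for four hypotheses on band-limited signals \cite[Section 4.2]{Levie}. Interpolation must nearly invert sampling, and sampling must nearly commute with the Laplacian, with the activation function, and with pooling. This leaves open which spaces have a \emph{small} discretization. For the randomly sampled graphs of \cite[Section 5]{Levie}, the error bound is informative only when the number of nodes exceeds the square of the dimension of the band. It also involves the uniform norms of the eigenvectors, and the edge weights generally have both signs.

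The model for this theory is the Nyquist--Shannon theorem, in which the number of samples is the dimension of the band. Our goal is a theorem of comparable strength for arbitrary spaces.

\subsection{Coarsening}

The usual way to shrink a graph in a ConvNet is \textbf{coarsening}: the nodes are partitioned into cells, and each cell becomes one node \cite{Graclus}. A signal $f$ is replaced by the step function $\Pi f$ of its cell averages. Step functions suit neural networks, because a pointwise activation function maps them to step functions on the same cells. The quality of a partition $\cP$ is the least constant $\sigma(\cP)$ for which
\[
\norm{f-\Pi f}^2\leq \sigma(\cP)\ip{f}{\cL f}\quad\text{for all signals } f .
\]
Signals of frequency well below $1/\sigma(\cP)$ survive the coarsening.

Let $0=\lambda_1\leq\lambda_2\leq\ldots$ be the eigenvalues of $\cL$. Among all orthogonal projections of rank $k$, the best constant in this inequality is $1/\lambda_{k+1}$, attained by the first $k$ eigenvectors. We call this benchmark the \textbf{Nyquist rate}. The question is how close to it step functions can come.

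\subsection{Known guarantees for coarsening}

Transferability has been proved for graphons, random graph models and manifolds \cite{Ruiz,KBV,Maskey}. Constructions of graph discretizations rely on geometric hypotheses, such as curvature bounds or Poincar\'e inequalities on the cells \cite{BIK,PS,Tiwari}. For general graphs, \cite{Loukas,Joly} bound the effect of a given coarsening in terms of its quality, and \cite{Koke} studies the continuity of networks across graph resolutions. These works do not show that a good coarsening of a prescribed size exists.

In algebraic multigrid, $\sigma(\cP)$ is the weak approximation constant of an aggregation, and eigenvectors give the optimal coarse space \cite{XZ}. The method of \cite{NN} controls this constant but not the number of cells, and \cite{KM} shrinks planar graphs by a constant factor. Linearly many point samples preserve the norm on any subspace, in $L^2$ \cite{BSS} and also in $L^1$ \cite{RR}. However, reconstruction from such samples uses kernels of both signs, and does not commute with activation functions.

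The closest earlier result is due to Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{Kwok}. They showed that each \emph{single} signal $f$ is within squared distance $O(\ip{f}{\cL f}/\lambda_{k})$ of a function with $O(k)$ values. Their cells are cut out by thresholds of $f$, so they change with the signal. Higher-order Cheeger inequalities \cite{LOT,LRTV} produce sets with small boundary, but do not control signals inside these sets. Approximating the first $k$ eigenvectors by step functions on $k$ cells is understood for well-clustered inputs \cite{PSZ,Sinop}. Without that hypothesis, \cite{OT} gives at most $k$ cells of inner conductance $\Omega(\lambda_{k+1}/k^2)$. Passing from conductance to a Poincar\'e inequality squares this quantity, which makes the bound vacuous for fine discretizations of a continuous space. We know of no earlier bound for general graphs within a polylogarithmic factor in $k$ of the Nyquist rate.

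\subsection{Our contribution}

\subsubsection{Overview of the results}

\paragraph{The coarsening inequality.}
For every weighted graph, and more generally every symmetric Markov generator with discrete spectrum, there is a partition with
\[
\abs{\cP}\leq 2k,\qquad \sigma(\cP)\leq C\,\frac{\log (2k)}{\lambda_{k+1}}
\]
(Theorem \ref{thm:main}). The factor $2$ can be replaced by $1+\epsilon$, at the price of a factor $O(\epsilon^{-3})$ in $\sigma(\cP)$.

\paragraph{The logarithm.}
The factor $\log(2k)$ cannot be improved, even if polynomially many cells or overlapping clusters are allowed (Proposition \ref{prop:sharp}). It is not needed for graphs that exclude a fixed minor, however irregular their weights.

\paragraph{Pooling.}
The partitions for different $k$ can be chosen nested (Theorem \ref{thm:nested}). One pooling hierarchy is therefore near the Nyquist rate at all resolutions.

\paragraph{Transferability.}
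The cells carry a graph Laplacian with nonnegative weights, which approximates $\cL$ in the norm resolvent sense (Theorem \ref{thm:filter}). All ConvNets with smooth filters transfer to this graph (Theorem \ref{thm:net}). The graph is chosen before the network and the signal. The error does not depend on the width of the network or on the size of the original graph.

\paragraph{Main message.}
\emph{Every graph, and every space with a Markov Laplacian, has discretizations to which spectral ConvNets transfer. Up to a logarithmic factor in frequency, the number of nodes they need can be read from the eigenvalues alone.}

\subsubsection{Origin of the techniques}

The proof first finds a good partition for one vector-valued signal. This step combines radii used in facility location \cite{MP,BCIS} with the localization method of \cite{LOT}. Duality then gives a random partition that is good on average for all signals. To turn it into one partition, we select a few of its cells as centers by a barrier argument in the style of \cite{BSS}. The key observation is that the distance from a vector-valued signal to its nearest center is itself a signal of low energy. A sampling inequality for scalar signals therefore yields a clustering of vector-valued ones. A second use of duality and a greedy rounding remove the dependence on the signal.

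The longer proofs are deferred to the appendices.

\section{Theoretical framework of coarsening}

Throughout, $C$ denotes a universal constant that may change from line to line, and $\log$ is in base $2$. Signals are real. We write $A\preceq B$ for the order of quadratic forms, and $v\otimes v$ for the operator $f\mapsto\ip{f}{v}v$.

\subsection{Markov Laplacians}

Let $(\cM,\mu)$ be a measure space with $0<\mu(\cM)<\infty$.

\begin{definition}
A \textbf{Markov Laplacian} is a self-adjoint operator $\cL\succeq 0$ in $L^2(\cM)$ with compact resolvent, such that for every $t>0$ the operator $e^{-t\cL}$ preserves nonnegative signals and fixes constant signals.
\end{definition}

The main example is a finite \textbf{weighted graph}, with node masses $\mu(x)>0$, symmetric weights $w(x,y)\geq 0$, and
\[
\cL f(x)=\frac{1}{\mu(x)}\sum_y w(x,y)\big(f(x)-f(y)\big).
\]
Unit masses give the unnormalized Laplacian, and degrees give the random walk Laplacian. Other examples are Laplace--Beltrami operators of closed manifolds, their fractional powers, and Laplacians on fractals.

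We list the eigenvalues with multiplicity, and always take $1\leq k<\dim L^2(\cM)$. The \textbf{Paley--Wiener space} $PW(\lambda)$ is spanned by the eigenvectors with eigenvalue at most $\lambda$. The \textbf{energy} of a signal is $\cE(f)=\|\cL^{1/2}f\|^2$. For a tuple $F=(f_1,\ldots,f_p)$, viewed as a map $\cM\to\RR^p$, we put $\cE(F)=\sum_j\cE(f_j)$, and likewise for other quadratic forms. We use the standard contraction property
\begin{equation}
\cE(\varphi\circ F)\leq\cE(F)\quad\text{for every 1-Lipschitz }\varphi:\RR^p\to\RR.
\label{eq:contraction}
\end{equation}
To verify it, let $T=e^{-t\cL}$. A step function with values $f_A$ on cells $A$ satisfies
\begin{equation}
\ip{f}{(I-T)f}=\tfrac12\sum_{A,B}\ip{1_A}{T1_B}(f_A-f_B)^2,
\label{eq:jump}
\end{equation}
and the coefficients are nonnegative. Hence the form of $I-T$ has the contraction property, on all of $L^2(\cM)$ by density. Now divide by $t$ and let $t\to0$.

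\subsection{Sampling and interpolation by averaging}

All partitions are finite and have cells of positive measure. Given a partition $\cP$, let $G$ be its set of cells, with masses $\mu(A)$. \textbf{Sampling} $S:L^2(\cM)\to L^2(G)$ takes cell averages, and \textbf{interpolation} $R=S^*$ extends a signal on $G$ to a step function. Then $R$ is an isometry, $SR=I$, and $\Pi=\Pi_{\cP}=RS$ is an orthogonal projection.

Interpolation commutes with every activation function. Conversely, suppose that a linear interpolation preserves constants and commutes with ReLU. Then it sends the indicators of the nodes to nonnegative functions with disjoint supports and sum one, so it comes from a partition.

\begin{definition}
The \textbf{coarsening constant} $\sigma(\cP)\in[0,\infty]$ is the least number such that $\norm{f-\Pi f}^2\leq\sigma(\cP)\cE(f)$ for all $f$ of finite energy.
\end{definition}

\begin{lemma}
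\label{lem:basic}
The coarsening constant has the following properties.
\begin{enumerate}
\item If $\lambda\,\sigma(\cP)<1$, then $\dim PW(\lambda)\leq\abs{\cP}$. In particular, $\abs{\cP}\leq k$ implies $\sigma(\cP)\geq1/\lambda_{k+1}$.
\item If $\norm{f-\Pi f}^2\leq b\,\cE(f)$ on $PW(\lambda)$, then $\sigma(\cP)\leq b+1/\lambda$.
\item There are partitions with arbitrarily small coarsening constant.
\end{enumerate}
\end{lemma}

\begin{proof}
In 1, $\Pi$ is injective on $PW(\lambda)$. In 2, write $f=f'+f''$ with $f'\in PW(\lambda)$ and $f''\perp PW(\lambda)$. Then $\norm{f-\Pi f}\leq\sqrt{b\cE(f')}+\sqrt{\cE(f'')/\lambda}$, and Cauchy--Schwarz applies. For 3, the space $\ker\cL$ is finite-dimensional and, by (\ref{eq:contraction}), closed under Lipschitz functions. It therefore consists of step functions. Take a partition on which these are constant, and which approximates the finitely many other eigenvectors of $PW(\lambda)$ well enough. Then apply 2 with $b$ small and $\lambda$ large.
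\end{proof}

\subsection{The coarse graph}

The operator $S\cL R$ is undefined on a manifold, where step functions have infinite energy. We regularize it.

\begin{definition}
\label{def:coarse}
For $t>0$ let $T_t=(I+t\cL)^{-1}$ and $\cL_t=(I-T_t)/t$. The \textbf{coarse Laplacian} of $\cP$ with parameter $t$ is $\DD=S\cL_tR$.
\end{definition}

Since $T_t$ is an average of the operators $e^{-s\cL}$, formula (\ref{eq:jump}) holds for $T_t$. Thus $\DD$ is the Laplacian of a weighted graph on $G$, with $w(A,B)=\ip{1_A}{T_t1_B}/t\geq0$. Note that $\cL_t\preceq\cL$ and $\cL_t\preceq I/t$.

\section{The coarsening inequality}

\subsection{Theorem of the coarsening inequality}

\begin{theorem}
\label{thm:main}
Let $\cL$ be a Markov Laplacian with $\lambda_{k+1}>0$, and let $N\geq k$ be an integer. There is a partition $\cP$ with at most $N$ cells and
\begin{equation}
\sigma(\cP)\leq C\Big(\frac{N}{N-k+1}\Big)^3\frac{m}{\lambda_{k+1}},
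\label{eq:main}
\end{equation}
where $m$ can be taken as follows.
\begin{enumerate}
\item In all cases, $m=\log(2k)$.
\item If $\cM$ is a finite weighted graph with no $K_h$ minor, $m=h^4$.
\item Any $m\geq1$ with $\sum_j e^{-m\lambda_j/\lambda_{k+1}}\leq24k$.
\end{enumerate}
\end{theorem}

For $N=2k$ the cubic factor is at most $8$. Together with Lemma \ref{lem:basic}, this gives
\[
\frac{1}{\lambda_{2k+1}}\ \leq\ \inf_{\abs{\cP}\leq2k}\sigma(\cP)\ \leq\ C\,\frac{\log(2k)}{\lambda_{k+1}} .
\]
Unlike in Cheeger inequalities, the eigenvalue has the same power on both sides, so the statement is invariant under rescaling $\cL$. Case 2 covers planar graphs and polygon meshes of bounded genus. Case 3 removes the logarithm under Weyl-type growth $\lambda_j\geq c\,(j/k)^{2/d}\lambda_{k+1}$, $j>k$, with $m$ depending only on $c$ and $d$.

\subsection{From soft clusterings to partitions}

The proof passes through a relaxed notion of partition.

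\begin{definition}
A \textbf{soft clustering} is a finite family of nonzero functions $\varphi_i\geq0$ with $\sum_i\varphi_i=1$. Its \textbf{averaging operator} is
\[
Q=\sum_i e_i\otimes e_i,\qquad e_i=\varphi_i\Big/\Big(\int\varphi_i\,d\mu\Big)^{1/2}.
\]
\end{definition}

For the indicators of a partition, $Q=\Pi$ and $\tr Q$ is the number of cells. In general, the number of functions may be far larger than $\tr Q$.

\begin{proposition}
\label{prop:soft}
In each case of Theorem \ref{thm:main}, there is a soft clustering with $\tr Q\leq24k$ and $I-Q\preceq (Cm/\lambda_{k+1})\,\cL$.
\end{proposition}

\begin{theorem}
\label{thm:round}
Suppose that a soft clustering satisfies $\tr Q\leq24k$ and $I-Q\preceq a\cL$, where $1/\lambda_{k+1}\leq a<\infty$. Then, for every $N\geq k$, there is a partition with at most $N$ cells and
\[
\sigma(\cP)\leq C\Big(\frac{N}{N-k+1}\Big)^3a .
\]
\end{theorem}

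These two statements, proved in Appendices \ref{app:soft} and \ref{app:round}, imply Theorem \ref{thm:main}.

\subsection{Nested coarsenings}

Pooling merges the cells of one layer to form the cells of the next, so it requires nested partitions.

\begin{theorem}
\label{thm:nested}
For every Markov Laplacian and every $k_{\max}<\dim L^2(\cM)$, there are partitions $\cP_1,\ldots,\cP_{k_{\max}}$ such that $\cP_{k+1}$ refines $\cP_k$, and
\[
\abs{\cP_k}\leq2k,\qquad\sigma(\cP_k)\leq\tau_k:=C\,\frac{\log(2k)}{\lambda_{k+1}} .
\]
For graphs with no $K_h$ minor, $\log(2k)$ can be replaced by $h^4$.
\end{theorem}

\subsection{Sharpness}

A soft clustering defines the interpolation $Rv=\sum_iv_i\varphi_i$ from nodes of masses $\int\varphi_i\,d\mu$. The following lower bound applies to all such interpolations, whatever the sampling operator and the graph Laplacian.

\begin{proposition}
\label{prop:sharp}
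\begin{enumerate}
\item For all $A,K\geq1$ there is $c>0$ with the following property. For every $k\geq2$ there is a graph with $\lambda_2=1$ and $\lambda_{k+1}\geq c\log(2k)$, on which every soft clustering with at most $k^A$ functions misses a unit eigenvector $f$ of eigenvalue $1$:
\[
\norm{f-Rv}\geq\tfrac12\quad\text{whenever}\quad\norm{v}\leq K .
\]
In particular, $\sigma(\cP)\geq \frac c4\log(2k)/\lambda_{k+1}$ for every partition with at most $k^A$ cells.
\item For all integers $p,d\geq1$, with $k=pd$ and $N=k+p-1$, there is a forest on which every partition with at most $N$ cells satisfies
\[
\sigma(\cP)\geq\frac12\cdot\frac{N}{N-k+1}\cdot\frac{1}{\lambda_{k+1}} .
\]
\end{enumerate}
\end{proposition}

Thus the logarithm in (\ref{eq:main}) is optimal, and the exponent $3$ cannot be lowered below $1$.

\section{Transferability to the coarse graph}

\subsection{Transferability of filters}

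\begin{definition}
A filter $g:[0,\infty)\to[-1,1]$ is \textbf{$D$-smooth at the scale $\psi$} if
\[
g(x)=\int\exp\Big(\frac{i\xi}{1+x/\psi}\Big)\,d\zeta(\xi)
\]
for a finite complex measure $\zeta$ with $\int\abs{\xi}\,d\abs{\zeta}\leq D$.
\end{definition}

Every filter with $\abs g\leq1$ that is a $C^2$ function of $(1+x/\psi)^{-1}\in[0,1]$ has this form, by Fourier inversion of a compactly supported extension. This includes bounded rational filters such as those of \cite{Cayley}, heat filters, and $C^2$ band-limited filters. As in \cite{PS}, we compare the two domains through their resolvents.

\begin{theorem}
\label{thm:filter}
Let $\sigma(\cP)\leq\tau$, where $\tau,\psi>0$, and put $\delta=\sqrt{\tau\psi}$. Let $\DD$ be the coarse Laplacian with parameter $t=\delta/(2\psi)$. Then the following bounds hold.
\begin{enumerate}
\item Resolvents:
$\ \norm{(I+\cL/\psi)^{-1}-R(I+\DD/\psi)^{-1}S}\leq2\delta$.
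\item Filters: if $g$ is $D$-smooth at the scale $\psi$, then $\norm{g(\cL)R-Rg(\DD)}\leq2D\delta$.
\item Band-limited signals: if $f\in PW(\psi)$, $\norm f=1$, and $\rho$ is 1-Lipschitz, then
\[
\norm{f-RSf}\leq\delta,\qquad\norm{\rho(Sf)-S\rho(f)}\leq\delta,\qquad\norm{S\cL f-\DD Sf}\leq\psi\big(\sqrt{2\delta}+\delta/2\big).
\]
\end{enumerate}
\end{theorem}

Part 3 controls the consistency, activation and Laplacian errors whose smallness is assumed in \cite{Levie}. For nested partitions, pooling by mass-weighted averages commutes with sampling exactly. Parts 1 and 2 are operator norm bounds over all signals, band-limited or not.

\subsection{Transferability of ConvNets}

Consider a ConvNet on $\cM$ with input $f^0=f$ and layers
\begin{equation}
f^l_{c'}=\rho\Big(\sum_c a^l_{c'c}\,g^l_{c'c}(\cL)f^{l-1}_c\Big),\qquad l=1,\ldots,L .
\label{eq:net}
\end{equation}
We use the normalization of \cite{Levie}: $\sum_c|a^l_{c'c}|\leq1$, and $\rho$ is 1-Lipschitz with $\rho(0)=0$. The number of channels is arbitrary. The filters of Layer $l$ are $D$-smooth at a scale $\psi_l$. No projection onto a Paley--Wiener space is inserted after the activation. For feature maps we write $\norm f_*=\max_c\norm{f_c}$ and $\cE_*(f)=\max_c\cE(f_c)$.

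Choose $k_1\geq\ldots\geq k_L$ with $\lambda_{k_L+1}>0$. Let $S_l,R_l,\DD_l$ be the operators of Theorem \ref{thm:filter} for the partition $\cP_{k_l}$ of Theorem \ref{thm:nested}, with $\tau=\tau_{k_l}$ and $\psi=\psi_l$. The \textbf{coarse ConvNet} computes $\tilde f^l$ by (\ref{eq:net}), with $\DD_l$ in place of $\cL$. The input of its first layer is $S_1f$, and the input of Layer $l>1$ is the pooled signal $S_lR_{l-1}\tilde f^{l-1}$.

\begin{theorem}
\label{thm:net}
For every input of finite energy we have $\cE_*(f^l)\leq\cE_*(f)$ for all $l$, and
\[
\big\|f^L-R_L\tilde f^L\big\|_*\leq\sum_{l=1}^L\sqrt{\tau_{k_l}}\,\Big(2D\sqrt{\psi_l}\,\norm f_*+\sqrt{\cE_*(f^{l-1})}\Big).
\]
\end{theorem}

Taking the same $k$ and the same scale in all layers gives the sampling theorem announced in the introduction.

\begin{corollary}
Let $\cL$ be a Markov Laplacian with $\lambda_{k+1}>0$, and let $\lambda>0$. There is a graph with at most $2k$ nodes and nonnegative weights such that, for every ConvNet (\ref{eq:net}) whose filters are $D$-smooth at the scale $\lambda$, and every input with channels in $PW(\lambda)$,
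\[
\big\|f^L-R\tilde f^L\big\|_*\leq CL(D+1)\sqrt{\frac{\lambda\log(2k)}{\lambda_{k+1}}}\ \norm f_* .
\]
For graphs with no $K_h$ minor, $\log(2k)$ can be replaced by $h^4$.
\end{corollary}

Conversely, if $\lambda\geq\lambda_{k+1}$, every linear sampling operator to $k$ nodes annihilates a nonzero signal of $PW(\lambda)$. By Proposition \ref{prop:sharp}, all coarsenings with $2k$ cells can already fail when $\lambda$ is of order $\lambda_{k+1}/\log(2k)$.

\section{Conclusion}

We showed that step functions on a suitable partition approximate low-energy signals almost as well as eigenvectors do. Since step functions are preserved by activation functions, this gives discretizations near the Nyquist rate for entire ConvNets. The existence of a small discretization, which transferability theory usually takes from a geometric or random model, thus follows from the spectrum.

The results have limits. The optimal exponent in (\ref{eq:main}) lies between $1$ and $3$, and we do not determine it. Our cells need not be connected. The logarithm is proved necessary only for interpolation by nonnegative partitions of unity, and we make no such claim for signed interpolation. Finally, we treated only self-adjoint Laplacians.

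\appendix

\section{Matrix lemmas}

All spaces in this appendix are real and finite-dimensional.

\begin{lemma}
\label{lem:minimax}
Let $A_1,\ldots,A_J$ and $E$ be quadratic forms. Suppose that for every tuple $F$ of vectors there is $j$ with $A_j(F)\leq E(F)$. Then some convex combination of the $A_j$ is at most $E$.
\end{lemma}

\begin{proof}
Every $W\succeq0$ has the form $\sum_if_i\otimes f_i$. Apply the minimax theorem to $\sum_j\pi_j\tr\big(W(A_j-E)\big)$, over probability vectors $\pi$ and matrices $W\succeq0$ of trace one.
\end{proof}

The next two lemmas are a version of the barrier method of \cite{BSS}. They combine known variants with two families of matrices \cite{BDM}, with summands of higher rank \cite{SHS}, and with the trace in place of the dimension \cite{CNW}.

\begin{lemma}
\label{lem:upper}
Let $0\preceq B\preceq I$, $B\neq0$, and $\Psi(Y,u)=\tr B(uI-Y)^{-1}$. Suppose that $Y\prec uI$ and $\Psi(Y,u)\leq\gamma$, and put $u'=u+1/\gamma$. There is $W\succeq0$ with $\tr(WB)\leq2\gamma$ such that every $A\succeq0$ with $\tr(WA)<1$ satisfies $Y+A\prec u'I$ and $\Psi(Y+A,u')\leq\gamma$.
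\end{lemma}

\begin{proof}
Let $H=(u'I-Y)^{-1}$, $\kappa=\tr(BH^2)/\gamma$, and $W=H+HBH/\kappa$. By the resolvent identity, $\tr(BH)+\kappa\leq\Psi(Y,u)\leq\gamma$. Since $\tr(HBHB)\leq\tr(BH^2)$, we get $\tr(WB)\leq2\gamma$.

If $\tr(WA)<1$, then $\|H^{1/2}AH^{1/2}\|\leq\tr(HA)<1$. Hence $Y+A\prec u'I$ and
\[
(u'I-Y-A)^{-1}\preceq H+\frac{HAH}{1-\tr(HA)} .
\]
The condition $\tr(WA)<1$ says that $\tr(BHAH)<\kappa(1-\tr(HA))$. Therefore $\Psi(Y+A,u')\leq\tr(BH)+\kappa\leq\gamma$.
\end{proof}

\begin{lemma}
\label{lem:two}
Let $\sum_iv_i\otimes v_i=I$ in a space of dimension $1\leq k'\leq k$. Let $B_i\succeq0$ act in another space, with $0\neq B=\sum_iB_i\preceq I$ and $\tr B\leq Z$. Let $n\geq k$ be an integer and $\epsilon=(n-k+1)/n$. There are $s_i\geq0$, at most $n$ of them nonzero, with
\[
\sum_is_iB_i\preceq I,\qquad\sum_is_i\,v_i\otimes v_i\succeq\frac{\epsilon^2n}{12(Z+n)}\,I .
\]
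\end{lemma}

\begin{proof}
We use the lower barrier step of \cite[Lemma 3.4 and the proof of Lemma 3.5]{BSS}, which states the following. If $X\succ\ell I$ and $\tr(X-\ell I)^{-1}\leq\alpha<1$, there are numbers $L_i$ with $\sum_iL_i\geq1-\alpha$ such that, whenever $L_i>0$, the matrix $X'=X+L_i^{-1}v_i\otimes v_i$ satisfies $X'\succ(\ell+1)I$ and $\tr(X'-(\ell+1)I)^{-1}\leq\alpha$.

Take $\alpha=1-\epsilon/2$ and $\gamma=\epsilon/6$. Start with $X=0$, $\ell=-k'/\alpha$, $Y=0$ and $u=Z/\gamma$. At each step, with $W$ from Lemma \ref{lem:upper},
\[
\sum_iL_i\geq3\gamma>\sum_i\tr(WB_i),
\]
so some $i$ has $L_i>\tr(WB_i)\geq0$. Add $L_i^{-1}v_i\otimes v_i$ to $X$ and $L_i^{-1}B_i$ to $Y$, and advance both barriers. After $n$ steps,
\[
Y\preceq\frac{Z+n}{\gamma}\,I,\qquad X\succeq\Big(\ell+\frac1\alpha\Big)I\succeq\Big(n-\frac{k-1}{\alpha}\Big)I\succeq\frac{\epsilon n}{2}\,I ,
\]
where we used $k-1=(1-\epsilon)n$. Multiply all coefficients by $\gamma/(Z+n)$.
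\end{proof}

The last lemma rounds random vectors. It resembles the theorem of Marcus, Spielman and Srivastava \cite{MSS}, but allowing a few exceptions makes a greedy proof possible.

\begin{lemma}
\label{lem:greedy}
Let $y_1,\ldots,y_J$ be finitely supported random vectors in a space of dimension at most $k$. Let $M_j=\mathbb E\,y_j\otimes y_j$, and suppose that $\sum_jM_j\preceq I$. For every integer $q\geq0$, one can fix outcomes of all but at most $q$ of the vectors so that
\[
\sum_{j\ \mathrm{fixed}}y_j\otimes y_j\preceq uI,\qquad u=2+\frac{3k}{q+1}.
\]
\end{lemma}

\begin{proof}
Fix the vectors one at a time, and let
\[
X=\sum_{j\ \mathrm{fixed}}y_j\otimes y_j+2\sum_{j\ \mathrm{free}}M_j,\qquad H=(uI-X)^{-1}.
\]
We maintain $X\prec uI$ and $\tr H\leq(q+1)/3$. Both hold at the start, when $X\preceq2I$.

Suppose that more than $q$ vectors are free. Since $\sum_j\tr(M_jH)\leq\tr H$, some free $j$ has $\tr(M_jH)\leq1/3$. If $M_j=0$, fix $y_j=0$. Otherwise let
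\[
H'=(uI-X+2M_j)^{-1}\preceq H,\qquad\kappa=2\tr(M_jH'^2)>0 .
\]
Convexity of $A\mapsto\tr A^{-1}$ gives $\tr H'+\kappa\leq\tr H$. The quantity $\abs{H'y_j}^2/\kappa+\ip{y_j}{H'y_j}$ has expectation at most $1/2+1/3$, so we can fix an outcome for which it is less than $1$. Then $\ip{y_j}{H'y_j}<1$, so the new $X$ is below $uI$. By the Sherman--Morrison formula, the new value of $\tr H$ is
\[
\tr H'+\frac{\abs{H'y_j}^2}{1-\ip{y_j}{H'y_j}}\leq\tr H'+\kappa\leq\tr H . \qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:soft}}
\label{app:soft}

Write $\Lambda=\lambda_{k+1}$. In the next two lemmas, $\cM$ is a finite weighted graph, in case 1 or case 2 of Theorem \ref{thm:main}.

\begin{lemma}
\label{lem:bumps}
There is $1\leq m'\leq Cm$ such that, for every $F:\cM\to\RR^p$ and $s>0$, some map $\omega$ from $\cM$ to the unit sphere of a Euclidean space satisfies
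\begin{align}
\abs{\omega(x)-\omega(y)}^2&\leq m'\abs{F(x)-F(y)}^2/s^2&&\text{if }w(x,y)>0,\label{eq:b1}\\
\abs{\ip{\omega(x)}{\omega(y)}}&\leq1/(4k)&&\text{if }\abs{F(x)-F(y)}>s.\label{eq:b2}
\end{align}
\end{lemma}

\begin{proof}
In case 1, the Gaussian kernel is positive semidefinite, so we may take
\[
\ip{\omega(x)}{\omega(y)}=\exp\big(-\ln(4k)\abs{F(x)-F(y)}^2/s^2\big),\qquad m'=2\ln(4k).
\]

In case 2, give each edge $xy$ the length $\abs{F(x)-F(y)}$, and let $\mathrm{dist}$ be the shortest path pseudometric. Then $\mathrm{dist}(x,y)\geq\abs{F(x)-F(y)}$, with equality on edges. We use the padded decomposition theorem \cite{KPR,FT} (see also \cite[Section 2]{LOT}). It gives $\beta\leq Ch^2$ and a random partition into sets of diameter at most $s$, such that for each $x$, with probability at least $1/2$, the ball of radius $s/\beta$ about $x$ lies in the set $P(x)$ containing $x$. Consider the random vector
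\[
v(x)=\min\{1,\ \beta\,\mathrm{dist}(x,\cM\setminus P(x))/s\}\ \mathbf e_{P(x)},
\]
where the $\mathbf e_P$ are orthonormal, with the mean square norm. Then $\abs{v(x)}^2\geq1/2$ and $\abs{v(x)-v(y)}\leq\sqrt2\,\beta\,\mathrm{dist}(x,y)/s$. Moreover, $v(x)\perp v(y)$ if $\mathrm{dist}(x,y)>s$. Take $\omega=v/\abs v$ and $m'=\max\{1,16\beta^2\}$.
\end{proof}

\begin{lemma}
\label{lem:one}
For every $F:\cM\to\RR^p$ there is a partition with at most $24k$ cells and $\norm{F-\Pi F}^2\leq968\,m'\cE(F)/\Lambda$.
\end{lemma}

\begin{proof}
We may assume that $F$ takes more than $24k$ values. Write $d(x,y)=\abs{F(x)-F(y)}$ and $B(x,r)=\{y:d(x,y)\leq r\}$.

\emph{Local radii.} Following \cite{MP}, for $\theta>0$ define $r(x)>0$ by
\begin{equation}
\sum_y\mu(y)\big(r(x)-d(x,y)\big)_+^2=\theta .
\label{eq:radius}
\end{equation}
The triangle inequality and (\ref{eq:radius}) give
\begin{equation}
\abs{r(x)-r(y)}\leq d(x,y),\qquad r(x)^2\,\mu\big(B(x,r(x)/2)\big)\leq4\theta .
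\label{eq:rprop}
\end{equation}
Let $J=\sum_x\mu(x)r(x)^2$. The ratio $J/\theta$ is continuous in $\theta$. It equals the number of values of $F$ for small $\theta$, and tends to $1$ as $\theta\to\infty$. Fix $\theta$ with $J=24k\theta$.

\emph{The partition.} Scan the nodes in increasing order of $r$. Declare $x$ a center if $d(x,z)>2r(x)$ for all earlier centers $z$. The balls $B(z,r(z))$ about the centers are disjoint. Since $r(y)\geq r(z)-d(z,y)$, equation (\ref{eq:radius}) shows that each of these balls contributes at least $\theta$ to $J$. So there are at most $24k$ centers. Every $x$ is within $2r(x)$ of a center, and the partition by nearest center therefore satisfies
\begin{equation}
\norm{F-\Pi F}^2\leq4J .
\label{eq:cost}
\end{equation}

\emph{Test functions.} It remains to bound $J$. For $j\in\mathbb Z$ put $s_j=2^{j-2}$ and
\[
\chi_j(r)=r\cos\big(\tfrac\pi2(\log r-j)\big)\ \text{ if }2s_j<r<8s_j,\qquad\chi_j(r)=0\ \text{ otherwise}.
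\]
Then $\chi_j\geq0$ and $\sum_j\chi_j(r)^2=r^2$. The curve $r\mapsto(\chi_j(r))_j\in\ell^2$ has speed $\sqrt{1+(\pi/(2\ln2))^2}<3$. Let $\omega_j$ be the map of Lemma \ref{lem:bumps} for $s=s_j$, and define
\[
\Xi(x)=\bigoplus_j\chi_j(r(x))\,\omega_j(x),\qquad\text{so that }\abs{\Xi(x)}=r(x).
\]
On an edge $xy$, by (\ref{eq:b1}) and (\ref{eq:rprop}),
\[
\abs{\Xi(x)-\Xi(y)}\leq3d(x,y)+\Big(\sum_j\frac{\chi_j(r(x))^2\,m'}{s_j^2}\Big)^{1/2}d(x,y)\leq\big(3+8\sqrt{m'}\big)d(x,y).
\]
Hence $\cE(\Xi)\leq121\,m'\cE(F)$.

Let $\cK\succeq0$ be the operator in $L^2(\cM)$ with kernel $\ip{\Xi(x)}{\Xi(y)}$. Then $\tr\cK=J$ and $\tr(\cL\cK)=\cE(\Xi)$. An index $j$ contributes to the kernel only if $s_j<\frac12\min\{r(x),r(y)\}$. Thus (\ref{eq:b2}) and Cauchy--Schwarz give
\[
\abs{\ip{\Xi(x)}{\Xi(y)}}\leq\frac{r(x)r(y)}{4k}+r(x)r(y)\,\mathbf 1\Big[d(x,y)\leq\tfrac12\min\{r(x),r(y)\}\Big].
\]
The first kernel on the right has operator norm $J/(4k)$. The second is symmetric, and $r(y)\leq\frac32r(x)$ on its support. By (\ref{eq:rprop}) its row integrals, and hence its norm, are at most $6\theta=J/(4k)$. So $\norm\cK\leq J/(2k)$. Computing the trace in an eigenbasis of $\cL$, we obtain
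\[
121\,m'\cE(F)\geq\tr(\cL\cK)\geq\Lambda\big(\tr\cK-k\norm\cK\big)\geq\Lambda J/2 .
\]
Together with (\ref{eq:cost}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:soft}]
\emph{Cases 1 and 2 on a finite graph.} By Lemmas \ref{lem:one} and \ref{lem:minimax}, there are probabilities $\pi_{\cP}$ on the partitions with at most $24k$ cells such that $\sum\pi_{\cP}(I-\Pi_{\cP})\preceq(Cm/\Lambda)\cL$. The nonzero functions $\pi_{\cP}1_A$, $A\in\cP$, form a soft clustering. Its averaging operator is $Q=\sum\pi_{\cP}\Pi_{\cP}$, and $\tr Q\leq24k$.

\emph{Case 1 on a general space.} By Lemma \ref{lem:basic}, take $\cP_0$ with $\sigma(\cP_0)\leq1/\Lambda$, and let $S,R,\Pi_0$ be its operators. If $\abs{\cP_0}\leq24k$ we are done. Otherwise let $\DD$ be its coarse Laplacian with parameter $t=1/\Lambda$. Since $\DD$ is a compression of $\cL_t$, its $(k+1)$-th eigenvalue is at least $\Lambda/2$. Also,
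\[
\ip{Sf}{\DD Sf}\leq2\ip{f}{\cL_tf}+2\Lambda\norm{f-\Pi_0f}^2\leq4\cE(f).
\]
The finite case gives a soft clustering of the coarse graph with $\tr Q_0\leq24k$ and $I-Q_0\preceq(Cm/\Lambda)\DD$. Interpolating its functions gives a soft clustering of $\cM$ with $Q=RQ_0S$. The trace is unchanged, and
\[
\ip{f}{(I-Q)f}=\norm{f-\Pi_0f}^2+\ip{Sf}{(I-Q_0)Sf}\leq\frac{1+4Cm}{\Lambda}\,\cE(f).
\]

\emph{Case 3.} Let $t=m/\Lambda$ and take $\cP_0$ with $\sigma(\cP_0)\leq t$. The functions $e^{-t\cL/2}1_A$, $A\in\cP_0$, form a soft clustering with $Q=e^{-t\cL/2}\Pi_0e^{-t\cL/2}$. Then $\tr Q\leq\tr e^{-t\cL}\leq24k$, and
\[
I-Q=(I-e^{-t\cL})+e^{-t\cL/2}(I-\Pi_0)e^{-t\cL/2}\preceq2t\cL . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:round}}
\label{app:round}

We first show that it suffices to find \emph{centers} that do not depend on the signal. The assignment of points to centers may depend on it. Linear functionals act on tuples coordinatewise.

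\begin{lemma}
\label{lem:assign}
Let $b>0$ and $U=PW(1/(2b))$, with $\dim U\leq k$. Let $\nu_1,\ldots,\nu_n$ be linear functionals on $U$ such that
\begin{equation}
\int\min_i\abs{F(x)-\nu_i(F)}^2d\mu(x)\leq b\,\cE(F)\quad\text{for every tuple $F$ in $U$}.
\label{eq:centers}
\end{equation}
Let $\sigma(\cP_0)\leq b$, and let $q\geq0$ be an integer. Then $\cP_0$ refines a partition $\cP$ with at most $n+q$ cells and
\[
\sigma(\cP)\leq12\Big(1+\frac{k}{q+1}\Big)b .
\]
\end{lemma}

\begin{proof}
Let $F_A$ be the average of $F$ over $A\in\cP_0$. For $x\in A$,
\[
\min_i\abs{F_A-\nu_i(F)}\leq\abs{F_A-F(x)}+\min_i\abs{F(x)-\nu_i(F)} .
\]
So for every tuple $F$ in $U$, some assignment $\iota:\cP_0\to\{1,\ldots,n\}$ satisfies $\sum_A\mu(A)|F_A-\nu_{\iota(A)}(F)|^2\leq4b\cE(F)$. By Lemma \ref{lem:minimax}, there is a random assignment with
\begin{equation}
\mathbb E\sum_A\mu(A)\big(f_A-\nu_{\iota(A)}(f)\big)^2\leq4b\,\cE(f)\quad\text{for all }f\in U .
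\label{eq:random}
\end{equation}
In particular, the functionals $f\mapsto\sqrt{\mu(A)}\,(f_A-\nu_{\iota(A)}(f))$ vanish on $\ker\cL$ almost surely. They are represented by random vectors $y_A$ in $U/\ker\cL$, equipped with the squared norm $4b\cE$. Inequality (\ref{eq:random}) says that $\sum_A\mathbb E\,y_A\otimes y_A\preceq I$.

By Lemma \ref{lem:greedy}, fix $\iota(A)$ for all but at most $q$ cells. Merge the fixed cells that have the same value of $\iota$, and leave the other cells as they are. This defines $\cP$. Since $\Pi f$ is the step function on $\cP$ nearest to $\Pi_0f$, every $f\in U$ satisfies
\[
\norm{f-\Pi f}^2=\norm{f-\Pi_0f}^2+\norm{\Pi_0f-\Pi f}^2\leq b\cE(f)+4b\Big(2+\frac{3k}{q+1}\Big)\cE(f).
\]
Part 2 of Lemma \ref{lem:basic} extends this to all signals, adding $2b$ to the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Let $q=\lfloor(N-k)/2\rfloor$, $n=N-q$, and $\epsilon=(n-k+1)/n$. With $\Theta=N/(N-k+1)$ we have $1/\epsilon\leq2\Theta$ and $1+k/(q+1)\leq3\Theta$. Define
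\[
\nu_i(f)=\frac{\int f\varphi_i\,d\mu}{\int\varphi_i\,d\mu},\qquad\Var_i(f)=\int\big(f-\nu_i(f)\big)^2\varphi_i\,d\mu .
\]
Expanding the square gives
\begin{equation}
\sum_i\Var_i(f)=\ip{f}{(I-Q)f}\leq a\cE(f).
\label{eq:var}
\end{equation}
In particular $Q\preceq I$.

\emph{Selecting the centers.} Let $V=PW(1/(2a))$, with orthogonal projection $P$. Then $1\leq\dim V\leq k$. By (\ref{eq:var}), the compression $Q_V$ of $Q$ to $V$ satisfies $Q_V\succeq I/2$. The vectors $v_i=Q_V^{-1/2}Pe_i$ satisfy $\sum_iv_i\otimes v_i=I$ on $V$.

By (\ref{eq:var}), each $\Var_i$ vanishes on $\ker\cL$. It is thus represented by an operator $E_i\succeq0$ on $V/\ker\cL$, equipped with the squared norm $a\cE$, and $\sum_iE_i\preceq I$. Let
\[
B_i=(e_i\otimes e_i)\oplus E_i\quad\text{on}\quad\mathrm{span}\{e_j\}_j\oplus V/\ker\cL .
\]
Then $\sum_iB_i\preceq I$, and $\sum_i\tr B_i\leq25k\leq25n$. Lemma \ref{lem:two} gives coefficients $s_i$, at most $n$ of them nonzero, with $\sum_i s_iB_i\preceq I$ and $\sum_i s_iv_i\otimes v_i\succeq(\epsilon^2/312)I$. Put $\abs f_s^2=\sum_is_i\ip{f}{e_i}^2$. Then
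\begin{align}
\abs f_s&\leq\norm f&&\text{for }f\in L^2(\cM),\label{eq:s1}\\
\abs f_s&\geq(\epsilon/25)\norm f&&\text{for }f\in V,\label{eq:s2}\\
\textstyle\sum_is_i\Var_i(f)&\leq a\cE(f)&&\text{for }f\in V.\label{eq:s3}
\end{align}
For any $f$ of finite energy, $\norm{f-Pf}\leq\sqrt{2a\cE(f)}$. Applying (\ref{eq:s2}) to $Pf$ and (\ref{eq:s1}) to $f-Pf$ gives the sampling inequality
\begin{equation}
\norm f\leq\frac{25}{\epsilon}\abs f_s+\frac{26}{\epsilon}\sqrt{2a\cE(f)} .
\label{eq:sampling}
\end{equation}

\emph{The distance to the centers.} Let $F$ be a tuple in $V$, and consider the scalar signal
\[
d(x)=\min_{i:\,s_i>0}\abs{F(x)-\nu_i(F)} .
\]
It need not be band-limited, but $\cE(d)\leq\cE(F)$ by (\ref{eq:contraction}). If $s_i>0$, Cauchy--Schwarz gives
\[
\ip{d}{e_i}^2\leq\int d^2\varphi_i\,d\mu\leq\Var_i(F).
\]
Hence $\abs d_s^2\leq a\cE(F)$ by (\ref{eq:s3}). Now (\ref{eq:sampling}) yields
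\[
\norm d^2\leq b\,\cE(F),\qquad b=62^2a/\epsilon^2 .
\]
Since $PW(1/(2b))\subset V$, the selected functionals $\nu_i$ satisfy (\ref{eq:centers}). Take any $\cP_0$ with $\sigma(\cP_0)\leq b$. Lemma \ref{lem:assign} gives a partition with at most $n+q=N$ cells and $\sigma(\cP)\leq36\,\Theta b\leq C\Theta^3a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nested}}

Let $\eta_k=C\min_{j\leq k}\log(2j)/\lambda_{j+1}\in(0,\infty]$, with $h^4$ in place of $\log(2j)$ in the minor-free case. By Theorem \ref{thm:main}, there is a partition $\cQ_k$ with at most $n=\lceil3k/2\rceil$ cells and $\sigma(\cQ_k)\leq\eta_k$.

Suppose that $\eta_k\leq b$ and $\sigma(\cP_0)\leq b$. The averages over the cells of $\cQ_k$ satisfy (\ref{eq:centers}), and $\dim PW(1/(2b))\leq n$ by Lemma \ref{lem:basic}. Apply Lemma \ref{lem:assign} with $n$ in place of $k$ and with $q=\lfloor k/2\rfloor$, so that $n+q=2k$ and $n/(q+1)\leq3$. It follows that
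\begin{equation}
\text{$\cP_0$ refines a partition with at most $2k$ cells and coarsening constant at most $48b$.}
\label{eq:merge}
\end{equation}

As is usual in hierarchical clustering \cite{LNRW}, we use geometrically spaced levels. Assume $\eta_{k_{\max}}<\infty$, since otherwise there is nothing to prove. When $\eta_k<\infty$, let $i(k)$ be the least integer with $\eta_k\leq48^{i(k)}$. For $i\geq i_0=i(k_{\max})$, let $k(i)$ be the least $k$ with $\eta_k\leq48^i$.

We construct successively coarser partitions $\mathcal R_i$ with $\abs{\mathcal R_i}\leq2k(i)$ and $\sigma(\mathcal R_i)\leq48^{i+1}$. Start with $\mathcal R_{i_0}=\cQ_{k(i_0)}$. Obtain $\mathcal R_i$ from (\ref{eq:merge}) with $\cP_0=\mathcal R_{i-1}$, $k=k(i)$ and $b=48^i$.

Set $\cP_k=\mathcal R_{i(k)}$, or $\cP_k=\{\cM\}$ if $\eta_k=\infty$. These partitions are nested because $i(k)$ is nonincreasing. Since $k(i(k))\leq k$, we have $\abs{\cP_k}\leq2k$. Finally, $\sigma(\cP_k)\leq48^2\eta_k$. \qed

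\subsection{Proof of Proposition \ref{prop:sharp}}

\emph{Part 1.} Let $n=\lceil8AK^2\ln k\rceil\leq16AK^2\ln k$. Take the cube $\cM=\{-1,1\}^n$ with the uniform probability measure. Normalize its Laplacian so that the monomial $\prod_{j\in T}x_j$ has eigenvalue $\abs T$. Choose $0<\gamma<1/2$ with
\[
-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)\leq1/(16AK^2).
\]
By the entropy bound for binomial sums, at most $k$ eigenvalues are at most $\gamma n$. So $\lambda_{k+1}>\gamma n\geq c\log(2k)$.

Let $m_i=\int\varphi_i\,d\mu$ and $z_i=m_i^{-1}\int x\,\varphi_i(x)\,d\mu(x)\in\RR^n$. We use the level-one inequality \cite{OD}, which follows from Jensen's inequality:
\[
e^{\abs{z_i}^2}\leq\frac1{m_i}\int e^{\ip{z_i}{x}}\varphi_i\,d\mu\leq\frac{e^{\abs{z_i}^2/2}}{m_i}.
\]
Therefore
\[
\sum_{j=1}^n\norm{R^*x_j}^2=\sum_im_i\abs{z_i}^2\leq2\sum_im_i\ln\frac1{m_i}\leq2A\ln k\leq\frac n{4K^2}.
\]
Some coordinate $f=x_j$ has $\norm{R^*f}\leq1/(2K)$. If $\norm v\leq K$, then $\norm{f-Rv}\geq1-\ip{R^*f}{v}\geq1/2$. For a partition, take $v=Sf$ to get $\sigma(\cP)\geq1/4$.

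\emph{Part 2.} Take $p$ disjoint stars with $d$ leaves each, with unit masses and weights. There are $N+1$ nodes, and $\lambda_{k+1}=d+1\geq N/(N-k+1)$. Some cell contains two nodes. If it contains two centers, then $\sigma(\cP)=\infty$. Otherwise it contains a leaf, whose indicator $f$ has $\cE(f)=1$ and $\norm{f-\Pi f}^2\geq1/2$. \qed

\subsection{Proof of Theorem \ref{thm:filter}}

After dividing $\cL$ by $\psi$, we may assume that $\psi=1$, $\sigma(\cP)\leq\delta^2$ and $t=\delta/2$.

\emph{Part 1.} Let $H=I+\cL_t$, and let
\[
A_G=R(I+\DD)^{-1}S=R(SHR)^{-1}S .
\]
The signal $A_Gf$ is the projection of $H^{-1}f$ onto the step functions in the inner product $\ip{\cdot}{H\cdot}$. Since $H\preceq(1+1/t)I$,
\[
0\leq\ip{f}{(H^{-1}-A_G)f}=\min_v\big\|H^{1/2}(H^{-1}f-Rv)\big\|^2\leq\frac{1+t}{t}\norm{(I-\Pi)H^{-1}f}^2 .
\]
By functional calculus, $H^{-1}=(tI+T_{1+t})/(1+t)$, and $\cE(T_sf)\leq\norm f^2/(4s)$ for all $s>0$. So $\norm{(I-\Pi)T_{1+t}}\leq\delta/2=t$, and $\norm{(I-\Pi)H^{-1}}\leq2t/(1+t)$. This gives $0\preceq H^{-1}-A_G\preceq4tI$. Also,
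\[
0\leq\frac{1+tx}{1+(1+t)x}-\frac1{1+x}=\frac{tx^2}{(1+(1+t)x)(1+x)}\leq t\qquad(x\geq0),
\]
so $0\preceq H^{-1}-T_1\preceq tI$. Hence $\norm{T_1-A_G}\leq4t=2\delta$.

\emph{Part 2.} Since $A_GR=R(I+\DD)^{-1}$, we have
\[
g(\cL)R-Rg(\DD)=\int\big(e^{i\xi T_1}-e^{i\xi A_G}\big)R\,d\zeta(\xi).
\]
Both exponents are self-adjoint up to the factor $i\xi$, so Duhamel's formula bounds the norm of the integrand by $2\delta\abs\xi$.

\emph{Part 3.} The first bound is the definition of $\sigma(\cP)$. The second follows from it, because $\rho(Sf)=S\rho(\Pi f)$. For the third, $S(I-\Pi)=0$ gives
\[
\DD Sf-S\cL f=t^{-1}ST_t(I-\Pi)f+S(\cL_t-\cL)f .
\]
Here $\norm{T_t(I-\Pi)}=\norm{(I-\Pi)T_t}\leq\delta/(2\sqrt t)$ and $\norm{(I-\Pi)f}\leq\delta$. So the first term has norm at most $\delta^2/(2t^{3/2})=\sqrt{2\delta}$. The second has norm at most $t$. \qed

\subsection{Proof of Theorem \ref{thm:net}}

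The filters and the channel mixing increase neither $\norm\cdot_*$ nor $\cE_*$. The same holds for $\rho$, by (\ref{eq:contraction}). So $\cE_*(f^l)\leq\cE_*(f)$. Sampling and pooling are contractions, so the input $v^l$ of Layer $l$ of the coarse ConvNet has $\|v^l\|_*\leq\norm f_*$.

Let $\varepsilon_0=0$ and $\varepsilon_l=\|f^l-R_l\tilde f^l\|_*$. With $\Pi_l=R_lS_l$, we have $R_1v^1=\Pi_1f$ and $R_lv^l=\Pi_lR_{l-1}\tilde f^{l-1}$ for $l>1$. Thus
\[
\big\|f^{l-1}-R_lv^l\big\|_*\leq\varepsilon_{l-1}+\sqrt{\tau_{k_l}\cE_*(f^{l-1})} .
\]
By Theorem \ref{thm:filter}, every filter $g$ of Layer $l$ satisfies
\[
\big\|g(\cL)f^{l-1}_c-R_lg(\DD_l)v^l_c\big\|\leq\big\|f^{l-1}_c-R_lv^l_c\big\|+2D\sqrt{\tau_{k_l}\psi_l}\,\norm f_* .
\]
The channel mixing and $\rho$ commute with $R_l$ and do not increase distances in $\norm\cdot_*$. Therefore
\[
\varepsilon_l\leq\varepsilon_{l-1}+\sqrt{\tau_{k_l}}\Big(2D\sqrt{\psi_l}\,\norm f_*+\sqrt{\cE_*(f^{l-1})}\Big).
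\]
Summing over $l$ completes the proof. \qed

\end{document}
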